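# Federated Generalized Tensor Factorization with Uplink Cost Additive in Dimension and Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hospitals can extract phenotypes from their combined health records by federated generalized tensor factorization (GTF), but every iteration costs uplink traffic. To reach an $\epsilon$-stationary point under a general loss, existing guarantees charge the number $I$ of shared factor rows *times* a power of $1/\epsilon$. We replace this product by a *sum*. For fixed tensor order and rank, our algorithm uploads
$$\tilde O\big(I+\min\{\sqrt I\,\epsilon^{-2},\ \epsilon^{-3}\}\big)$$
bits per client in $\tilde O(\epsilon^{-2})$ rounds. The theorem of Ma et al. gives $I\epsilon^{-3}$ at best, and later compressed gradient methods give $I\epsilon^{-2}$ for a fixed number of clients. Our result allows arbitrarily heterogeneous data, nonsmooth regularizers, and every smooth loss that is convex or analytic. It is optimal up to logarithmic factors when $I\ge\epsilon^{-3}$.

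**KEYWORDS:** Tensor Factorization, Federated Learning, Communication Complexity

## 1 INTRODUCTION

Electronic health records form a tensor indexed by patients, diagnoses, medications and procedures. A low-rank factorization of this tensor reveals groups of co-occurring conditions, called phenotypes. Generalized tensor factorization [11] fits the factors under a loss suited to the data type. In its federated version, $K$ institutions keep their records and patient factors, while a server coordinates the remaining factors. These have one row per medical code, so they are expensive to upload repeatedly.

Ma, Zhang, Lou, Xiong and Ho [15] reduced this cost with FedGTF-EF, which combines random block updates, a $\delta$-approximate compressor and error feedback. Their main result, Theorem 4.1, bounds the expected squared gradient after $T$ iterations by
$$O\Big(\frac1T+\frac1{\sqrt{KT}}+\frac{(1-\delta)^{1/3}}{(\delta T)^{2/3}}\Big).$$
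It assumes bounded gradients, and that each client's stochastic gradient is unbiased for the global objective. Their bound for nonsmooth regularizers contains a term that does not vanish as $T$ grows.

Later methods improved the rate and allowed heterogeneous clients (Table 1). Their costs still multiply dimension by accuracy. For general smooth objectives, zero-respecting algorithms and worst-case compressors, this is necessary: $\Omega(\delta^{-1}\epsilon^{-2})$ rounds are required [12]. We show that the structure of GTF avoids this barrier.

**Table 1: Uplink cost per client for expected squared stationarity $\epsilon^2$.** Order, rank and scale constants are fixed, and logarithms are omitted. Earlier methods are granted their own assumptions and charged only for shared rows.

| Method | Cost |
|---|---|
| FedGTF-EF, top-$k$ with $\delta\le1/2$ [15] | $I\epsilon^{-3}+\delta I\epsilon^{-4}/K$ |
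| NEOLITHIC [12], EF21-SGDM [6] | $I\epsilon^{-2}$ |
| MARINA [9], DASHA [20] | $I+I\epsilon^{-2}/\sqrt K$ |
| Acceleration with Lipschitz third derivatives [2] | $I\epsilon^{-5/3}$ |
| **This paper, upper bound** | $I+\min\{\sqrt I\epsilon^{-2},\epsilon^{-3}\}$ |
| **This paper, lower bound** | $I$ |

### 1.1 Contributions

First, we propose **FedGTF-LR**, an alternating minimization method with *lazy rows*. It defines every row of every iterate, but computes a row only when that row is needed. A binary schedule of proximal terms makes any row recoverable from logarithmically many small optimization problems.

Second, we prove an $O(\log T/T)$ convergence rate for heterogeneous clients and nonsmooth regularizers, with no error floor (Theorem 4.1).

Third, we show that an average iteration uploads only $\tilde O(\min\{\sqrt I,1/\epsilon\})$ bits (Theorem 4.2 and Corollary 4.3). Computing the output costs a further $\tilde O(I)$ bits, and every protocol needs $\Omega(I)$ bits (Proposition 4.5).

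## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

The tensor $\mathcal X\in\mathbb R^{I_1\times\dots\times I_D}$, $D\ge2$, is split among $K$ clients along mode 1. Put
$$I=\sum_{d\ge2}I_d,\qquad I_\Sigma=I_1+I,\qquad I_\Pi=\prod_dI_d.$$
The factors are $A=(A_{(1)},\dots,A_{(D)})$, and $a_{dj}\in\mathbb R^R$ is row $j$ of $A_{(d)}$. Rows with $d\ge2$ are *shared*. Unmarked norms are Euclidean or Frobenius.

A mode-$d$ *fiber* is an index $\phi=(i_{d'})_{d'\ne d}$. We write $j\phi$ for the entry obtained by inserting $i_d=j$. Let $h_\phi(A)$ be the Hadamard product of the rows $a_{d'i_{d'}}$, $d'\ne d$. The model tensor has entries $\mathcal A(j\phi)=\langle a_{dj},h_\phi(A)\rangle$.

### 2.2 Generalized Tensor Factorization

With entry losses $f_i=f(\cdot,\mathcal X(i))$, the problem is
$$\min_{A\in Q}\ \Phi(A)=F(A)+r(A),\qquad F(A)=\sum_if_i(\mathcal A(i)),\qquad r(A)=\sum_{d,j}r_{dj}(a_{dj}),$$
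where $Q=\prod_{d,j}Q_{dj}$. This includes squared Frobenius and $\ell_1$ penalties, and nonnegativity constraints. For each $d$, the loss separates over rows:
$$F(A)=\sum_jF_{dj}(a_{dj};A),\qquad F_{dj}(w;A)=\sum_\phi f_{j\phi}(\langle w,h_\phi(A)\rangle).$$

As in [15], stationarity is measured by the generalized gradient
$$\mathcal G(A)=L\big(A-\mathrm{Prox}(A-\nabla F(A)/L)\big),\qquad \mathrm{Prox}(B)=\arg\min_{A\in Q}\ r(A)+\tfrac L2\|A-B\|^2,$$
where $L$ is the smoothness constant of Section 4.1. It equals $\nabla F(A)$ when $r=0$ and the gradient step stays in $Q$.

**Existing federated factorization.** Compressed proximal methods [5, 16] handle nonsmooth terms, but treat the model as an unstructured vector. CORE [22] replaces the dimension by a trace bound on the Hessian, which for GTF can be of order $IL$ (Remark 2). Linear convergence is known for least-squares recovery under statistical assumptions [21].

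The closest result in form is due to Song, Woodruff and Zhong [18]. They compute a near-optimal least-squares factorization with $O(RI)+\mathrm{poly}(R/\epsilon)$ words per machine. Their guarantee is global, but it rests on linear sketches for the square loss and takes time exponential in $\mathrm{poly}(R/\epsilon)$.

### 2.3 Sampling, Recursive Regularization and Lazy Evaluation

**Sampling.** We use fiber sampling [8] with importance weights [24], and nested variance reduction [4, 23]. Variance-reduced fiber sampling for centralized GTF appears in [14].

**Recursive regularization.** Proximal terms with geometric weights are used in [1]. We arrange them on a binary indexed tree [7].

**Lazy evaluation.** Computing parts of a solution on demand is the theme of local computation algorithms [17]. Cutting planes [19] and polynomial approximation [13] have both been used in distributed optimization. Our contribution is a schedule that makes the iterates computable row by row while keeping the rate of gradient descent up to a logarithm.

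## 3 PROPOSED METHOD

### 3.1 FedGTF-LR: Alternating Minimization with Lazy Rows

Fix an integer $J\ge1$, put $q=J+1$, and let $T$ be a positive multiple of $2^J$.

The *level* $v(t)$ of a time $t\ge0$ is the largest $v\le J$ such that $2^v$ divides $t$. Times of level $J$ are *roots*. Every other time has a *parent* $p(t)=t-2^{v(t)}$, which has a higher level. The *chain* $\mathcal C(t)=\{t,p(t),\dots\}$ ends at a root and has at most $q$ elements. It satisfies
$$s\in\mathcal C(t)\iff s\le t<s+2^{v(s)}.\tag{1}$$

The *anchor* $Z[t]$ is $A[0]$ if $t$ is a root and $A[p(t)]$ otherwise. Define
$$\mu_t=L2^{-v(t)},\qquad m_t=M4^{v(t)},\qquad \Omega_t(A)=\sum_{s\in\mathcal C(t)}\frac{\mu_s}2\|A-Z[s]\|^2.$$
Let $\Omega_{t,dj}$ be the part of $\Omega_t$ that involves row $(d,j)$. All parameters are set in Section 4.1.

**Algorithm 1: FedGTF-LR.** The input is $A[0]\in Q$, whose shared rows are known to all parties.

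1. For $t=0,\dots,T-1$:
   - If $t\ge1$, then for $d=1,\dots,D$:
     - Let $B[t,d]=(A_{(1)}[t],\dots,A_{(d-1)}[t],A_{(d)}[t-1],\dots,A_{(D)}[t-1])$.
     - Set $(\tilde F^t_{dj})_j=\mathrm{Estimate}(t,d,B[t,d])$.
     - For all $j$, *define* $a_{dj}[t]=\mathrm{RowSolve}(\tilde F^t_{dj}+r_{dj}+\Omega_{t,dj})$, without computing it.
   - For $d=1,\dots,D$, set $(\hat F^t_{dj})_j=\mathrm{Estimate}(t,d,A[t])$.
2. Draw an odd $t<T$ uniformly and compute all rows of $A[\mathtt{Output}]=A[t]$. Patient rows stay with their owners.

To compute $a_{dj}[t]$, we solve for the same row at the times in $\mathcal C(t)$, in increasing order. Each anchor is then available when needed, so at most $q$ calls to RowSolve suffice. The solver is deterministic, so repeated requests agree.

### 3.2 Nested Estimation of the Row Functions

The call $\mathrm{Estimate}(t,d,B)$ draws a fresh sample $\mathcal S$ of $m_t$ independent mode-$d$ fibers with probabilities $\pi_\phi$. It returns the functions
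$$w\mapsto\hat F^{p(t)}_{dj}(w)+\frac1{m_t}\sum_{\phi\in\mathcal S}\frac{f_{j\phi}(\langle w,h_\phi\rangle)-f_{j\phi}(\langle w,h'_\phi\rangle)}{\pi_\phi},\tag{2}$$
where $h_\phi=h_\phi(B)$ and $h'_\phi=h_\phi(A[p(t)])$. At a root, the first term is omitted and $h'_\phi=0$. If $m_t\ge I$, the sample average is replaced by its expectation, the full sum over fibers.

The call computes the rows occurring in $h_\phi$ and $h'_\phi$, and the clients store these vectors. Later evaluations of (2) therefore need no further rows.

We take $\pi_\phi=\sum_j\kappa_{j\phi}/\sum_i\kappa_i$ for positive integer weights $\kappa_i$. Each client reports its total weight once. To draw a fiber, the server picks a client in proportion to that total. The client picks one of its entries in proportion to $\kappa_i$ and announces the shared indices of the fiber through it. For $d=1$, every client also reports its part of the numerator of $\pi_\phi$.

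### 3.3 Communication Efficient Row Solvers

Write $\tilde\varphi=\tilde F^t_{dj}+r_{dj}+\Omega_{t,dj}$. For $d=1$, the owner of the row knows $\tilde\varphi$ and runs the solver alone. For $d\ge2$, each fiber belongs to one client, so $\tilde F^t_{dj}$ is a sum of $K$ *shares*, one per client. The server knows the other two terms.

**Convex losses.** Starting from $Q_{dj}$, the server broadcasts the centroid $x$ of the current set. Each client returns the value and gradient of its share, rounded with errors at most $\eta/K$ and $\eta/(2\rho K)$ in norm. The server adds the values and subgradients of its own terms, obtaining a reported value and a vector $g$. It discards all $w$ with $\langle g,w-x\rangle>0$. It stops when $g=0$ or after
$$N=\lceil3R\ln((V+5L\rho^2)/\eta)\rceil$$
queries, and returns the query with the least reported value.

**Analytic losses.** Each client sends a polynomial within $2\eta/K$ of its share on $Q_{dj}$. The server adds its own terms and minimizes the sum to accuracy $\eta$. The result minimizes $\tilde\varphi$ to accuracy $5\eta$.

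## 4 ALGORITHM ANALYSIS

Complete proofs are given in the appendix.

### 4.1 Convergence Analysis

**Assumption 4.1** (Smooth entry loss). Each $f_i'$ is $\beta$-Lipschitz on $\mathbb R$, where $\beta>0$.

Smoothness on the interval of feasible model values is enough, because we may extend $f_i$ by its tangent lines.

**Assumption 4.2** (Row domains). Each $Q_{dj}$ is compact and convex, has nonempty interior, and lies in the ball $\|w\|\le b_{dj}$. For every $d$, $\sum_jb_{dj}^2\le\rho^2$. Each $r_{dj}:\mathbb R^R\to\mathbb R$ is convex and varies by at most $V$ on $Q_{dj}$.

Let $\Delta\ge\Phi(A[0])-\min_Q\Phi$, and define
$$c_i=|f_i'(0)|+2\beta\prod_db_{di_d},\qquad G=\Big(\sum_if_i'(0)^2\Big)^{1/2}+2\beta\rho^D,\qquad L=DG\rho^{D-2}.$$
Then $\sum_ic_i^2\le G^2$, and $\nabla F$ is $L$-Lipschitz on $Q$ (Lemma A.1). The scalar problem constants are assumed known. Put $\zeta=4DL^2\rho^24^{-J}$ and choose
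$$\kappa_i=\Big\lceil\frac{I_\Pi c_i^2}{G^2}\Big\rceil,\quad \nu=\frac{2^{-J}}{100q^2},\quad\Lambda=R\ln\frac{15}\nu,\quad M=\lceil2^{21}q^2\Lambda\rceil,\quad\eta=\frac{\zeta}{2560\,qLI_\Sigma}.$$

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold. Suppose that either the losses are convex and the centroid solver is used, or RowSolve minimizes $\tilde\varphi$ over $Q_{dj}$ to accuracy $10\eta$. Then, for every partition of the patients among the clients,*
$$\mathbb E\|\mathcal G(A[\mathtt{Output}])\|^2\le\frac{1100\,qL\Delta}T+70\,q\zeta,\qquad \mathbb E\,\Phi(A[\mathtt{Output}])\le\Phi(A[0])+\frac{T\zeta}{16L}.$$

**Remark 1.** Taking $T=4^J$ gives the rate $O(\log T/T)$ for smooth and nonsmooth regularizers alike. The bound on the objective matters because $A=0$ is often stationary in GTF. The theorem finds an approximate stationary point that is nearly as good as any given initialization.

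**Remark 2.** The constant $L$ conceals no dimension factor. Consider the square loss on balls with $\sum_jb_{dj}^2=\rho^2$ and $\|\mathcal X\|\le\rho^D$. At the point $a_{dj}=(b_{dj},0,\dots,0)$, every row has curvature $\rho^{2D-2}\ge L/(3D)$. Thus $L$ is within a factor $3D$ of the best smoothness constant, and the Hessian has trace at least $IL/(3D)$.

### 4.2 Complexity Analysis

**Assumption 4.3** (Loss type). One of the following holds.

- (a) Every $f_i$ is convex.
- (b) For every $\xi\in(0,\frac12)$, each $f_i$ is within $\xi L\rho^2$ of a polynomial of degree at most $C_f\ln(1/\xi)$ on its interval of feasible model values.

The square loss, the Huber loss and the logit loss $\ln(1+\mathrm e^a)-xa$ satisfy (a). Case (b) holds for losses that are analytic and uniformly bounded on a fixed complex neighborhood of that interval. Examples are the nonconvex Gamma, Rayleigh and negative binomial losses of [11], with nonnegative factors and the usual positive shift.

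Below, $\tilde O$ hides factors polynomial in $D$, $J$ and $\ln(KRI_\Pi(2+V/(L\rho^2)))$. Put $C_R=R^2$ in case (a). In case (b), put $C_R=\binom{k+R}R$, where $k=\tilde O(C_f)$ is the degree used by the solver. For fixed $R$ and $C_f$, this is polylogarithmic.

**Communication complexity.**

**Theorem 4.2.** *Under Assumptions 4.1–4.3, Algorithm 1 uses $\tilde O(RT)$ rounds, and each client uploads at most*
$$\tilde O\Big(C_R\big(I+T\min\{\sqrt{RI},\,R2^J\}\big)\Big)\ \text{bits}.$$

Together, the two theorems give our main result.

**Corollary 4.3.** *Let Assumptions 4.1–4.3 hold, let $0<\epsilon\le\min\{L\rho,\Delta/\rho\}$, and let $(\epsilon\rho/\Delta)^2\le\theta\le1$. For suitable $J$ and $T$,*
$$\mathbb E\|\mathcal G(A[\mathtt{Output}])\|^2\le\epsilon^2,\qquad\mathbb E\,\Phi(A[\mathtt{Output}])\le\Phi(A[0])+\theta\Delta.$$
*The algorithm uses $\tilde O(RL\Delta/\epsilon^2)$ rounds, and each client uploads*
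$$\tilde O\left(C_R\left(I+\frac{L\Delta}{\epsilon^2}\min\Big\{\sqrt{RI},\ \frac{RL\rho}{\epsilon\sqrt\theta}\Big\}\right)\right)\ \text{bits}.$$

A fixed $\theta$ gives the entry in Table 1. The $\sqrt I$ bound also holds at the smallest $\theta$, where the slack in the objective is $O(\epsilon^2)$.

With a ridge term, no boundedness assumption is needed.

**Corollary 4.4.** *Let the losses be convex and nonnegative, satisfy Assumption 4.1, and have $F(0)>0$. Let $r(A)=\frac\lambda2\|A\|^2+\lambda'\|A\|_1$ with $\lambda>0$ and $\lambda'\ge0$. Then Corollary 4.3 holds for the unconstrained problem and its generalized gradient, with $\rho^2=\|A[0]\|^2+2F(0)/\lambda$.*

The additive term $I$ is necessary, even at rank one.

**Proposition 4.5.** *There is a family of square-loss instances with $R=\rho=1$, $L=3D$, $\Delta=1/2$ and $I_2=I-D+2$ that has the following property. Any randomized protocol whose server outputs the shared factors, and which achieves $\mathbb E\|\mathcal G\|^2\le4^{1-D}/10$ on every instance, uploads at least $I_2/2$ bits in the worst case.*

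**Computational complexity.** If $I>M4^J$, no call to Estimate uses the full sum, and the algorithm samples $\tilde O(RT2^J)$ fibers in total. This is $\tilde O(\epsilon^{-3})$ in the setting of Table 1, although each fiber is used in many row problems. The server computes centroids or minimizes functions in dimension $R$, which may take time exponential in $R$.

## 5 CONCLUSION

For federated GTF, the dimension and the accuracy can enter the uplink cost additively. When $I\ge\epsilon^{-3}$, the whole optimization costs only polylogarithmically more than uploading the shared factors once, at fixed order and rank.

The gain relies on the GTF structure and on row-separable regularizers, whereas the analysis in [15] is stated for general multi-block objectives and compressors. Other entries of Table 1 can be smaller when $K\gtrsim I$, or when the loss is very smooth and $I\lesssim\epsilon^{-2/3}$. We do not know whether the second term of our bound is optimal. The constants are not optimized, and we make no experimental or formal privacy claim.

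## APPENDIX

## A CONVERGENCE ANALYSIS OF ALGORITHM 1

### A.1 Auxiliary Variables

Define
$$W_t=\begin{cases}4D\rho^2\mu_t,&t\text{ a root},\\ \mu_t\big(\|A[t]-Z[t]\|^2+\|A[t-1]-Z[t]\|^2\big),&\text{otherwise},\end{cases}\qquad S_t=\sum_{s\in\mathcal C(t)}\mu_sW_s.$$
Every chain contains a root, so $S_t\ge\zeta$. The $T/2^J$ roots below $T$ contribute $T\zeta/L$ to $\sum_sW_s$.

Let $B$ be any point passed to Estimate at time $t$. Each of its blocks comes from $A[t]$ or $A[t-1]$, and $Q$ has squared diameter at most $4D\rho^2$. Hence
$$\|B-Z[t]\|^2\le W_t/\mu_t,\qquad\|A[t]-A[t-1]\|^2\le2W_t/\mu_t\quad(t\ge1).\tag{3}$$
The first inequality also holds at $t=0$.

By (1), a time $s$ lies in the chains of exactly $2^{v(s)}$ times $t$. One of them has level $v(s)$, and $2^{v(s)-u-1}$ have level $u$ for each $u<v(s)$. Over these times, $\sum_t\mu_s/\mu_t=1+v(s)/2\le q$. Therefore
$$\sum_{t<T}S_t=L\sum_{s<T}W_s,\qquad\sum_{t\le n}\frac{S_t}{\mu_t}\le q\sum_{s\le n}W_s\quad(n<T).\tag{4}$$

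For $t\ge1$, define the true row objective and the estimation error by
$$\varphi_{tdj}=F_{dj}(\cdot\,;B[t,d])+r_{dj}+\Omega_{t,dj},\qquad e_{tdj}=\sup_{w\in Q_{dj}}\|\nabla\tilde F^t_{dj}(w)-\nabla F_{dj}(w;B[t,d])\|.$$
Put $e_t^2=\sum_{d,j}e_{tdj}^2$ and $\Gamma_t=38e_t^2+10LI_\Sigma\eta$.

For a mode-$d$ fiber, let $b_\phi=\prod_{d'\ne d}b_{d'i_{d'}}$. Then $\|h_\phi(A)\|\le b_\phi$ on $Q$, and $\sum_\phi b_\phi^2\le\rho^{2D-2}$.

### A.2 Additional Lemmas

We use two published inequalities.

- **Nemirovski's inequality** [3]. Independent centered random vectors $Y_l\in\mathbb R^n$, $n\ge3$, satisfy $\mathbb E\|\sum_lY_l\|_\infty^2\le2\mathrm e\ln n\sum_l\mathbb E\|Y_l\|_\infty^2$.
- **Grünbaum's inequality** [10]. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

**Lemma A.1** (Smoothness). *For $\|w\|\le b_{dj}$ and $\|h\|,\|h'\|\le b_\phi$,*
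$$\|f'_{j\phi}(\langle w,h\rangle)h-f'_{j\phi}(\langle w,h'\rangle)h'\|\le c_{j\phi}\|h-h'\|.\tag{5}$$
*For $A,B\in Q$, the gradient of $F_{dj}(\cdot\,;A)$ is $L/4$-Lipschitz, and*
$$\sum_\phi\|h_\phi(A)-h_\phi(B)\|^2\le D\rho^{2D-4}\|A-B\|^2,\qquad\|\nabla_dF(A)-\nabla_dF(B)\|\le\frac L{\sqrt D}\|A-B\|.\tag{6}$$

*Proof.* The left side of (5) is at most $(|f'_{j\phi}(0)|+\beta b_{dj}b_\phi)\|h-h'\|+\beta b_{dj}b_\phi\|h-h'\|$. The row gradient has Lipschitz constant at most $\beta\rho^{2D-2}\le L/(2D)\le L/4$.

Changing one factor at a time gives
$$\Big(\sum_\phi\|h_\phi(A)-h_\phi(B)\|^2\Big)^{1/2}\le\rho^{D-2}\sum_{d'\ne d}\|A_{(d')}-B_{(d')}\|.$$
This implies the first part of (6). By (5) and Cauchy–Schwarz, changing the factors other than $d$ moves $\nabla_dF$ by at most $G$ times the last display. Changing factor $d$ as well, the total is at most $(L/D)\sum_{d'}\|A_{(d')}-B_{(d')}\|$. This gives the second part. ∎

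**Lemma A.2** (Estimation error). *For $t\ge1$, $\mathbb E\Gamma_t\le\mathbb ES_t/(64q)$.*

*Proof.* Since $\sum_i\kappa_i\le2I_\Pi$,
$$\pi_\phi\ge\max\Big\{\frac1{2I_\Pi},\ \frac{\sum_jc_{j\phi}^2}{2G^2}\Big\}.\tag{7}$$

Consider one sampled call at time $s$ in mode $d$. Condition on all earlier samples, which determine every $h_\phi$ and $h_\phi'$. Fix $j$. Let $\xi_\phi(w)$ be the gradient of the summand in (2), and put
$$X_j(w)=\frac1{m_s}\sum_{\phi\in\mathcal S}\xi_\phi(w)-\mathbb E\xi_\phi(w).$$
On the ball of radius $b_{dj}$, (5) gives $\|\xi_\phi(w)\|\le x_{j\phi}:=c_{j\phi}\|h_\phi-h'_\phi\|/\pi_\phi$. Moving $w$ by at most $\nu b_{dj}$ changes $\xi_\phi$ by at most $2\beta\nu b_{dj}b_\phi^2/\pi_\phi\le\nu y_{j\phi}$, where $y_{j\phi}:=c_{j\phi}b_\phi/\pi_\phi$.

Take a $\nu b_{dj}$-net of this ball with at most $(3/\nu)^R$ points $w$. Take a $\frac12$-net of the unit sphere with at most $5^R$ points $u$, so that $\|z\|\le2\max_u|\langle u,z\rangle|$ for all $z$. Apply Nemirovski's inequality to the at most $\mathrm e^\Lambda$ coordinates $\langle u,\xi_\phi(w)-\mathbb E\xi_\phi(w)\rangle$. Each is bounded in absolute value by $x_{j\phi}+\mathbb Ex_{j\phi}$. We obtain
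$$\mathbb E\max_{w\in\text{net}}\|X_j(w)\|^2\le32\mathrm e\Lambda\,\mathbb Ex_{j\phi}^2/m_s.$$
Passing from the net to the ball gives
$$\mathbb E\sup_w\|X_j(w)\|^2\le64\mathrm e\Lambda\,\mathbb Ex_{j\phi}^2/m_s+8\nu^2\,\mathbb Ey_{j\phi}^2.$$

By (7), $\sum_j\mathbb Ex_{j\phi}^2\le2G^2\sum_\phi\|h_\phi-h_\phi'\|^2$ and $\sum_j\mathbb Ey_{j\phi}^2\le2G^2\rho^{2D-2}$. On every sample path,
$$\sum_\phi\|h_\phi-h'_\phi\|^2\le D\rho^{2D-4}W_s/\mu_s.$$
For a non-root this follows from (3) and (6). For a root, the left side is at most $\rho^{2D-2}$. Now take total expectations and use $L^2/(\mu_sm_s)=\mu_s/M$:
$$\mathbb E\sum_j\sup_w\|X_j(w)\|^2\le\frac{350\Lambda}{DM}\mu_s\mathbb EW_s+\frac{16\nu^2L^2\rho^2}{D^2}.$$
A call that uses the full sum has $X_j=0$ and satisfies the same bound.

The full sums in (2) telescope along $\mathcal C(t)$. So the gradient error of $\tilde F^t_{dj}$ is a sum of at most $q$ errors $X_j$, one for each $s\in\mathcal C(t)$. Cauchy–Schwarz and summation over $d$ give
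$$\mathbb Ee_t^2\le\frac{350q\Lambda}M\mathbb ES_t+\frac{16q^2\nu^2L^2\rho^2}D.$$
With our parameters,
$$\mathbb E\Gamma_t\le\frac{\mathbb ES_t}{128q}+\frac\zeta{256q}+\frac\zeta{256q}.$$
The claim follows from $S_t\ge\zeta$. ∎

The estimate (2) need not be convex, even when the losses are. The next lemma does not require it to be.

**Lemma A.3** (Row solver). *Write $\varphi=\varphi_{tdj}$, $e=e_{tdj}$, $\mu=\mu_t$ and $\hat w=a_{dj}[t]$. For every $w\in Q_{dj}$,*
$$\varphi(\hat w)\le\varphi(w)+e\|\hat w-w\|+6e^2/\mu+10\eta.\tag{8}$$

*Proof.* The difference $\tilde\varphi-\varphi$ is $e$-Lipschitz on $Q_{dj}$. This proves (8) for any point that minimizes $\tilde\varphi$ to accuracy $10\eta$.

Now consider the centroid solver with convex losses. Then $\varphi$ is $\mu$-strongly convex. Let $w^*$ minimize it on $Q_{dj}$, and put $\gamma(x)=\varphi(x)-\varphi(w^*)$. The loss term varies by at most $2G\rho^D\le L\rho^2$, and $\Omega_{t,dj}$ varies by at most $4L\rho^2$. Thus $\gamma\le V+5L\rho^2$.

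Let $\alpha=\eta/(V+5L\rho^2)<1$. By convexity, $\gamma\le\eta$ on $Q'=(1-\alpha)w^*+\alpha Q_{dj}$. This set has relative volume $\alpha^R>(1-1/\mathrm e)^N$. By Grünbaum's inequality, some query $x$ with reported vector $g$, and some $z\in Q'$, satisfy $\langle g,z-x\rangle\ge0$. The same holds if the solver stops with $g=0$.

The vector $g$ is within $e+\eta/(2\rho)$ of a subgradient of $\varphi$ at $x$, and $\|z-x\|\le2\rho$. Hence
$$\varphi(z)\ge\varphi(x)-e\|z-x\|-\eta+\tfrac\mu2\|z-x\|^2,$$
which gives $\gamma(x)\le2\eta+e^2/(2\mu)$.

Since $\hat w$ has the least reported value,
$$\gamma(\hat w)\le\gamma(x)+2\eta+e\|\hat w-w^*\|+e\|x-w^*\|.$$
Strong convexity gives $e\|y-w^*\|\le e^2/\mu+\gamma(y)/2$ for every $y\in Q_{dj}$. Therefore
$$\gamma(\hat w)\le3\gamma(x)+4\eta+4e^2/\mu\le10\eta+6e^2/\mu.\qquad∎$$

The next lemma is the central step. The decrease from removing proximal terms pays for all movement of the iterates, and hence for the sampling error.

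**Lemma A.4** (Descent). *For every $n<T$,*
$$\mathbb E\Phi(A[n])+\frac1{32}\sum_{s\le n}\mathbb EW_s\le\Phi(A[0])+\frac{T\zeta}{16L}.$$

*Proof.* Let $P_t=\Phi+\Omega_t$. Apply (8) with $w=a_{dj}[t-1]$ and sum over rows and modes. By (3), $e_t\|A[t]-A[t-1]\|\le W_t/64+32e_t^2/\mu_t$. Since $\mu_t\le L$, we get
$$P_t(A[t])\le P_t(A[t-1])+W_t/64+\Gamma_t/\mu_t.\tag{9}$$

For each non-root $s\le n$, define
$$\bar s=\min\{s+2^{v(s)}-1,\ n\},\qquad U_s=\mu_s\|A[\bar s]-Z[s]\|^2.$$
All sums of $U_s$ below run over non-roots.

Fix $1\le t\le n$ and put $v=v(t)$. The non-roots with $\bar s=t-1$ are $s=t-2^u$ for $0\le u<v$. Their terms are removed in passing from $\Omega_{t-1}$ to $\Omega_t$, and each has value $U_s/2$ at $A[t-1]$. The term added at time $t$ falls into one of three cases.

- If $v=0$, it vanishes at $A[t-1]$.
- If $0<v<J$, it has the same anchor as the removed term of $t-2^{v-1}$, and half its weight.
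- If $v=J$, it replaces the identical term of the previous root.

In all cases,
$$P_t(A[t-1])\le P_{t-1}(A[t-1])-\tfrac14\sum_{\bar s=t-1}U_s.$$
Also $P_0(A[0])=\Phi(A[0])$ and $\Omega_n(A[n])\ge\frac12\sum_{\bar s=n}U_s$. Summing with (9) gives
$$\Phi(A[n])+\frac14\sum_sU_s\le\Phi(A[0])+\sum_{t=1}^n\Big(\frac{W_t}{64}+\frac{\Gamma_t}{\mu_t}\Big).\tag{10}$$

We now bound the two parts of $W_s$ for a non-root $s$.

The part $\mu_s\|A[s-1]-Z[s]\|^2$ vanishes if $v(s)=0$. Otherwise it equals $U_{s^-}/2$, where $s^-=s-2^{v(s)-1}$.

The part $\mu_s\|A[s]-Z[s]\|^2$ equals $U_s$ if $\bar s=s$. Otherwise let $s^+\in\mathcal C(\bar s)$ be the time whose parent is $s$. Its interval in (1) contains $\bar s$ and lies inside that of $s$, so $\overline{s^+}=\bar s$. Moreover $Z[s^+]=A[s]$ and $\mu_{s^+}\ge2\mu_s$. The triangle inequality through $A[\bar s]$ bounds this part by $2U_s+U_{s^+}$.

The maps $s\mapsto s^-$ and $s\mapsto s^+$ are injective. Hence $\sum W_s\le4\sum U_s$ over non-roots. Including the roots,
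$$\frac14\sum_sU_s\ge\frac1{16}\sum_{s\le n}W_s-\frac{T\zeta}{16L}.$$
Finally, Lemma A.2 and (4) give $\sum_{t=1}^n\mathbb E\Gamma_t/\mu_t\le\frac1{64}\sum_{s\le n}\mathbb EW_s$. Substitute both bounds into the expectation of (10). ∎

### A.3 Main Proof of Theorem 4.1

The bound on the objective follows from Lemma A.4. With $n=T-1$, the same lemma gives
$$\sum_{s<T}\mathbb EW_s\le32\Delta+2T\zeta/L.\tag{11}$$

Fix an odd $t$, so that $\mu_t=L$. By Lemma A.1, each $\varphi_{tdj}$ is $3L/4$-strongly convex, even for nonconvex losses. Let $A^*$ collect their exact minimizers over the sets $Q_{dj}$. For $x=\|a_{dj}[t]-a_{dj}^*\|$ and $e=e_{tdj}$, (8) gives
$$\tfrac{3L}8x^2\le ex+6e^2/L+10\eta\le\tfrac L8x^2+8e^2/L+10\eta.$$
Summing over rows, $L^2\|A[t]-A^*\|^2\le4\Gamma_t$.

Let $Y$ have rows $\nabla F_{dj}(a^*_{dj};B[t,d])$. Optimality of $A^*$ means
$$A^*=\mathrm{Prox}\big(A^*-(Y+\nabla\Omega_t(A^*))/L\big).$$
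By (6), $\|\nabla F(A[t])-Y\|\le L\|A[t]-A^*\|+L\|A[t]-A[t-1]\|$. The proximal map is nonexpansive and $\nabla\Omega_t$ is $2L$-Lipschitz. Therefore
$$\begin{aligned}\|\mathcal G(A[t])\|&\le2L\|A[t]-A^*\|+\|\nabla F(A[t])-Y\|+\|\nabla\Omega_t(A^*)\|\\&\le5L\|A[t]-A^*\|+L\|A[t]-A[t-1]\|+\|\nabla\Omega_t(A[t])\|.\end{aligned}$$

The first term is at most $10\sqrt{\Gamma_t}$. The second is at most $\sqrt{2S_t}$ by (3). For the third, with all indices in $\mathcal C(t)$, we have $A[t]-Z[s]=\sum_{u\ge s}(A[u]-Z[u])$ and $\sum_{s\le u}\mu_s\le2\mu_u$. So (3) gives
$$\|\nabla\Omega_t(A[t])\|\le\sum_{u\in\mathcal C(t)}2\mu_u\|A[u]-Z[u]\|\le2\sqrt{qS_t}.$$

By Lemma A.2 and $q\ge2$,
$$\mathbb E\|\mathcal G(A[t])\|^2\le3\,\mathbb E[100\Gamma_t+2S_t+4qS_t]\le17q\,\mathbb ES_t.$$
Average over the $T/2$ odd times and apply (4) and (11):
$$\mathbb E\|\mathcal G(A[\mathtt{Output}])\|^2\le\frac{34q}T(32L\Delta+2T\zeta)\le\frac{1100\,qL\Delta}T+70\,q\zeta.\qquad∎$$

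## B COMPLEXITY ANALYSIS

### B.1 Proof of Theorem 4.2

**Cost of one row problem.** By (7), each share is a combination of entry losses whose coefficients have absolute sum at most $4qI_\Pi$. The slopes of these losses are at most $G$ in absolute value at all arguments involved. Since (2) consists of differences, on $Q_{dj}$ the share is bounded by $2qI_\Pi L\rho^2$ and its gradient by $2qI_\Pi L\rho$. Also $\ln(L\rho^2/\eta)=\tilde O(1)$.

In case (a), each rounded number therefore takes $\tilde O(1)$ bits. There are at most $N=\tilde O(R)$ rounds with $R+1$ numbers each, for a total of $\tilde O(R^2)$ bits.

In case (b), approximate each nonconstant loss term to within $\eta/(4qI_\Pi K)$. This gives a polynomial in $w$ of degree $k=\tilde O(C_f)$ that is within $\eta/K$ of the share. With the supremum norm on $Q_{dj}$, polynomials of degree at most $k$ form a normed space of dimension $C_R$. Its ball of radius $H=2qI_\Pi L\rho^2+\eta$ has an $\eta/K$-net of size at most $(3HK/\eta)^{C_R}$. The client sends the index of a nearest net point, using $\tilde O(C_R)$ bits.

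**Number of row problems.** At most $T/2^v$ times have level $v$. Each makes at most $2D$ calls to Estimate. Each call requests at most $2D\min\{M4^v,I\}$ shared rows, and each request takes at most $q$ row problems. For $v\le J$,
$$2^{-v}\min\{M4^v,I\}\le\min\{\sqrt{MI},M2^J\}.$$
Including the output, the number of shared row problems is at most
$$qI+4D^2q^2T\min\{\sqrt{MI},M2^J\},\qquad\text{where }M=\tilde O(R).$$

Sampling occurs only when $m_t<I$ and costs $\tilde O(m_t)$ bits per client, so it fits within the same bound. The requests of one call run in parallel, which takes $\tilde O(R)$ rounds. ∎

### B.2 Proof of Corollary 4.3

Let $J$ be the least positive integer with $200Dq\zeta\le\theta\epsilon^2$. Let $T$ be the least multiple of $2^J$ that is at least $2200qL\Delta/\epsilon^2$. Theorem 4.1 then gives the stationarity bound.

We have $2^J=\tilde O(L\rho/(\epsilon\sqrt\theta))$. Since $\epsilon\rho\le\sqrt\theta\Delta$, it follows that $T=\tilde O(L\Delta/\epsilon^2)$. Theorem 4.2 gives the cost. Finally,
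$$\frac{T\zeta}{16L}\le\frac{2200q\zeta\Delta}{16\epsilon^2}+\frac{\rho\sqrt{D\zeta}}8\le\frac{\theta\Delta}2+\frac{\sqrt\theta\,\epsilon\rho}{160}\le\theta\Delta.\qquad∎$$

### B.3 Proof of Corollary 4.4

Let $\ell_{dj}=\sum_\phi f_{j\phi}(0)$, so that $\sum_j\ell_{dj}=F(0)$. Each client that holds part of $\ell_{dj}$ rounds it strictly upward to a multiple of $F(0)/(KI_\Sigma)$. Reporting these parts for the shared rows costs $\tilde O(I)$ bits. The totals satisfy $\bar\ell_{dj}>\ell_{dj}$ and $\sum_j\bar\ell_{dj}\le2F(0)$.

Run the algorithm on the balls with $b_{dj}^2=\|a_{dj}[0]\|^2+\bar\ell_{dj}/\lambda$. It suffices to show that the unconstrained proximal gradient step from any $A\in Q$ stays in $Q$, because the two generalized gradients then coincide.

Put $w=a_{dj}$ and $\psi=F_{dj}(\cdot\,;A)$. The new row $w^+$ minimizes the $(L+\lambda)$-strongly convex function
$$\chi(z)=\psi(w)+\langle\nabla\psi(w),z-w\rangle+\tfrac L2\|z-w\|^2+r_{dj}(z).$$
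Smoothness and $\psi\ge0$ give $\chi(w^+)\ge\frac\lambda2\|w^+\|^2$. Convexity gives $\chi(0)\le\ell_{dj}+\frac L2\|w\|^2$. Since $\chi(0)\ge\chi(w^+)+\frac{L+\lambda}2\|w^+\|^2$,
$$(\lambda+\tfrac L2)\|w^+\|^2\le\ell_{dj}+\tfrac L2b_{dj}^2\le(\lambda+\tfrac L2)b_{dj}^2.\qquad∎$$

### B.4 Proof of Proposition 4.5

Let mode 2 have $n=I_2$ rows $w_j\in[-1/\sqrt n,1/\sqrt n]$, all initialized at zero. Every other mode has a single row in $[1/2,1]$. One client holds the entries $\sigma_j/\sqrt n$, where $\sigma$ is uniform on $\{\pm1\}^n$. Take $f(a,x)=\frac12(a-x)^2$ and $r=0$. Then $\rho=\beta=1$, $G=3$ and $L=3D$, and we may take $\Delta=1/2$.

Let $u\in[2^{1-D},1]$ be the product of the other rows. The derivative in $w_j$ is $u(uw_j-\sigma_j/\sqrt n)$. If $\sigma_jw_j\le0$, it has sign $-\sigma_j$ and magnitude between $2^{1-D}/\sqrt n$ and $2/\sqrt n$. The gradient step then stays feasible, so this coordinate contributes at least $4^{1-D}/n$ to $\|\mathcal G\|^2$.

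The assumed accuracy therefore lets the server recover $\sigma$ with expected error fraction at most $1/10$. Let $H_2$ be the binary entropy. By Fano's inequality in each coordinate and concavity of $H_2$, the uploaded messages carry at least $n(1-H_2(1/10))>n/2$ bits of information about $\sigma$, given the server's and the public randomness. ∎

## REFERENCES

[1] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[2] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[3] L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly 117, 2010.

[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[5] I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li, P. Richtárik. EF21 with bells & whistles. arXiv:2110.03294.

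[6] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! NeurIPS, 2023.

[7] P. Fenwick. A new data structure for cumulative frequency tables. Software: Practice and Experience 24, 1994.

[8] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, K. Huang. Block-randomized stochastic proximal gradient for low-rank tensor factorization. IEEE Trans. Signal Process. 68, 2020.

[9] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: Faster non-convex distributed learning with compression. ICML, 2021.

[10] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1960.

[11] D. Hong, T. Kolda, J. Duersch. Generalized canonical polyadic tensor decomposition. SIAM Review 62, 2020.

[12] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

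[13] A. Jadbabaie, A. Makur, D. Shah. Federated optimization of smooth loss functions. arXiv:2201.01954.

[14] Z. Liu, Q. Wang, C. Cui, Y. Xia. Inertial accelerated stochastic mirror descent for large-scale generalized tensor CP decomposition. arXiv:2402.15771.

[15] J. Ma, Q. Zhang, J. Lou, L. Xiong, J. C. Ho. Communication efficient federated generalized tensor factorization for collaborative health data analytics. WWW, 2021.

[16] P. Qiu, C. Ouyang, Y. Xiong, K. You, W. Liu, Y. Shi. Compressed proximal federated learning for non-convex composite optimization on heterogeneous data. arXiv:2603.07654.

[17] R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. ICS, 2011.

[18] Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA, 2019. arXiv:1704.08246, Appendix J.

[19] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity 3, 1987.

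[20] A. Tyurin, P. Richtárik. DASHA: Distributed nonconvex optimization with communication compression, optimal oracle complexity, and no client synchronization. arXiv:2202.01268.

[21] N. Vaswani. AltGDmin: Alternating GD and minimization for partly-decoupled (federated) optimization. arXiv:2504.14741.

[22] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

[23] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[24] Y. Yu, H. Li. A block-randomized stochastic method with importance sampling for CP tensor decomposition. arXiv:2103.04081.
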